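# Context identification without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can identify its context by sub-sampling a trajectory at a fixed time shift and comparing the result with stored data through the maximum mean discrepancy (MMD). Existing guarantees assume that some shift makes the samples nearly independent. We ask what a well-chosen shift achieves if the system is only ergodic. For $r$ samples and significance level $\epsilon$, the smallest threshold for the squared MMD that every ergodic system can meet has order $\ln\ln r/(\epsilon r)$, whenever $1/\epsilon$ is at most a fixed power of $\ln r$. A random prime shift attains this order, and there are periodic systems on which no shift does better. In expectation, the worst-case loss against independent sampling is the factor $(0.82\ldots+o(1))\ln\ln r$. Thus, mixing is not needed to identify contexts, but the logarithmic dependence on $1/\epsilon$ is lost without it.

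## I. Introduction

Safe learning algorithms often need to know which of several environments, or *contexts*, a robot is in. Baumann and Schön [1] propose to find out through an experiment. They run a safe controller, keep every $a$-th state, and compare these states with stored trajectories using the MMD. Their guarantee rests on an assumption adapted from [2]: for some time shift $a$, two independent sub-sampled trajectories of the same context are close with high probability.

The usual justification is mixing, i.e., that distant states are nearly independent. However, many closed loops do not mix. Examples are limit cycles and systems under periodic or multisine excitation. For them, waiting longer need not help, since a large shift can resonate with the motion. Indeed, the curves of MMD against $a$ measured in [1] are not monotone.

The assumption only asks for one good shift, and this leaves room to avoid resonances. We therefore ask which systems have a good shift, and how good it is in the worst case. The answer is governed by arithmetic. Prime shifts avoid all exact resonances with short periods. What remains are near-resonances with periods that have many small prime factors, and these cannot be avoided.

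**Contributions.** In this paper, we

- show that a random prime shift gives a finite-sample guarantee for every stationary system, and derive a context identification method that needs no mixing;
- determine the worst-case expected MMD under the best shift, including the leading constant;
- determine the optimal threshold up to constants, for all levels down to $(\ln r)^{-B}$;
- show that no choice of shift recovers the exponential confidence of independent sampling.

## II. Related work

**Kernel tests.** The MMD test for independent data is due to Gretton et al. [3]. Results for dependent data assume that the dependence decays [4]–[6]. Closest to our setting is [2], which introduces a notion of mixing in MMD and uses it to select the shift. We make no such assumption. We are not aware of earlier lower bounds that hold for the best shift.

**Systematic sampling.** It is classical that equally spaced samples are vulnerable to hidden periodicities [7]. Kernel thinning [8] obtains small errors by selecting points after inspecting the data. In our setting, the sampling times are equally spaced and fixed beforehand.

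**Dilations.** Alon and Peres [9] show by a second-moment argument that every large finite subset of the circle has a well-distributed dilate. Our upper bound is in this spirit. Averaging over the units modulo $q$ is also standard for lattice rules, where it produces the factor $q/\varphi(q)$ [10]. We show that, in our problem, this factor persists for the best shift.

**Character sums and Kakeya sets.** Building on [12], Harper [11] shows that short sums of a character of prime modulus can contain a Dirichlet kernel, which rules out a Gaussian limit. We borrow the idea of planting such a kernel on smooth numbers. To obtain the factors $1/\epsilon$ and $\ln\ln r$ together, we need highly composite moduli and a different construction. The set in Theorem 4 is due to Green and Ruzsa [13], and Bakshi et al. [14] use such sets for lower bounds on linear hashing. In that theorem, only the application is ours.

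## III. Problem setting and background

### A. Background

We model a context as a strictly stationary process $x(t)\in\mathbb R^d$, $t\in\mathbb Z$, with marginal distribution $P$. The kernel $k$ is measurable with $0\le k\le 1$. It has a separable reproducing kernel Hilbert space and feature map $\Phi$. The MMD between two distributions is the distance between their means of $\Phi$, and we identify a sample with its empirical distribution. By the *Gaussian kernel* we mean $\exp(-|x-x'|^2/2)$.

Throughout, $r\ge16$. We write
$$X^a=(x(a),x(2a),\dots,x(ra)),\qquad W_N=(x(1),\dots,x(N)),$$
and $\bar X^a$ for the sub-sample of an independent trajectory. Assumption 4 of [1] reads as follows.

**Assumption 1.** There are a time shift $a$ and a threshold $\kappa$ with
$$\mathbb P\big[\mathrm{MMD}^2(X^a,\bar X^a)\ge\kappa\big]<\epsilon .$$

Any $\kappa>2$ satisfies this, so the content lies in the size of $\kappa$. For independent samples, $\kappa$ can be taken of order $\ln(1/\epsilon)/r$ [3, Cor. 9].

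### B. Problem setting

Let $\kappa^*(\epsilon,r)$ be the infimum of all $\kappa$ such that Assumption 1 holds for every kernel and every ergodic context. The shift may depend on the context, the kernel, $r$, and $\epsilon$.

Further, let $\mu=\mathbb E\,\Phi(x(0))$ and $v=\mathbb E\|\Phi(x(0))-\mu\|^2$. Independent samples have expected squared MMD $2v/r$. We measure the loss against this value by
$$\Lambda(r)=\sup\ \inf_{a\ge1}\ \frac{\mathbb E\,\mathrm{MMD}^2(X^a,\bar X^a)}{2v/r},$$
where the supremum is over kernels and ergodic contexts with $v>0$. Our goal is to determine $\kappa^*$ and $\Lambda$.

## IV. Preliminaries

We write $e(\theta)=e^{2\pi i\theta}$, and $\|\theta\|$ for the distance from $\theta$ to the nearest integer. The letters $p$ and $\ell$ denote primes. Euler's totient is $\varphi$, the number of prime divisors of $q$ is $\omega(q)$, and $\mathbb Z_q^*$ is the set of units modulo $q$. The constants $C,c>0$ and those hidden in $\lesssim$ are absolute unless they carry a subscript.

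### A. Spectral representation

By Herglotz's theorem, there is a measure $\sigma$ on $\mathbb R/\mathbb Z$ of mass $v\le1$ such that, for finitely many real weights $w_t$,
$$\mathbb E\Big\|\sum_t w_t\big(\Phi(x(t))-\mu\big)\Big\|^2=\int\Big|\sum_t w_te(t\theta)\Big|^2d\sigma(\theta).\tag{1}$$
Define $D(\theta)=\frac1r\sum_{j=1}^re(j\theta)$, so that $|D(\theta)|\le\min\{1,1/(2r\|\theta\|)\}$. Then
$$\mathbb E\,\mathrm{MMD}^2(X^a,\bar X^a)=2\,\mathbb E\,\mathrm{MMD}^2(X^a,P)=2\int|D(a\theta)|^2d\sigma(\theta).\tag{2}$$
The error of long trajectories without sub-sampling is
$$R(N)=\sup_{N'\ge N}\mathbb E\,\mathrm{MMD}^2(W_{N'},P).$$
By (1), $R(N)\to\sigma(\{0\})$. For ergodic contexts, this limit is zero by the mean ergodic theorem.

### B. Standard tools

We use the prime number theorem and the following facts [15]–[18].

1. *Brun–Titchmarsh.* For $u\ge0$ and $H>q$, each reduced class modulo $q$ contains at most $2H/(\varphi(q)\ln(H/q))$ primes in $(u,u+H]$.
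2. *Mertens.* We have $\ln y\le\prod_{\ell\le y}(1-1/\ell)^{-1}=(e^\gamma+o(1))\ln y$, with Euler's constant $\gamma$. Also, $q/\varphi(q)\lesssim\ln\ln r$ for $q\le r^2$.
3. *Inclusion–exclusion.* A half-open interval of length $x$ contains at most $x\varphi(q)/q+2^{\omega(q)}$ integers coprime to $q$. Moreover, $2^{\omega(q)}\lesssim\varphi(q)/\sqrt q$.
4. *Equidistribution.* The primes are equidistributed in $\mathbb Z_q^*$, and $p\theta$ is equidistributed modulo one for irrational $\theta$.
5. *Dickman.* For fixed $u\ge1$ and $M\to\infty$, a positive limiting proportion of the integers in $(M,2M]$ have no prime factor above $M^{1/u}$.
6. *Johnson–Lindenstrauss.* For any $n\ge2$ vectors in a Euclidean space, some linear map into $\mathbb R^{O(\ln n)}$ changes each of their squared norms by a factor in $[1/2,2]$.

## V. Context identification without mixing

We first derive guarantees for prime shifts. We then show that they cannot be improved, in expectation or in probability.

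### A. Prime time shifts

Let $A\ge r^2$, and draw $p$ uniformly from the primes in $(A,2A]$, independently of all trajectories. Such a shift rarely resonates with a given frequency.

**Lemma 1.** If $\|\theta\|>1/(4A)$, then $\mathbb E|D(p\theta)|^2\le C\ln\ln r/r$.

*Proof.* We approximate $\theta$ by a fraction and apply the Brun–Titchmarsh inequality on short windows. Details are in Appendix A. ∎

Slower frequencies affect the sub-sample and the full trajectory alike. This gives a bound that does not depend on the dynamics at all.

**Theorem 1.** For every stationary context,
$$\mathbb E\,\mathrm{MMD}^2(X^p,W_{rp})\le C\,\frac{\ln\ln r}{r}.$$

*Proof.* Write the times $1,\dots,rp$ as $jp-i$ with $1\le j\le r$ and $0\le i<p$. By (1), the left side equals $\int\mathbb E|m_p(\theta)|^2d\sigma$, where
$$m_p(\theta)=D(p\theta)\Big(1-\frac1p\sum_{i=0}^{p-1}e(-i\theta)\Big).$$
The second factor has modulus at most $\min\{2,\pi p\|\theta\|\}$. If $\|\theta\|\le1/(4A)$, then $\|p\theta\|=p\|\theta\|$, and so $|m_p(\theta)|\le\pi/(2r)$. For all other $\theta$, we apply Lemma 1. ∎

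By the triangle inequality,
$$\mathbb E\,\mathrm{MMD}^2(X^p,P)\le C\,\frac{\ln\ln r}{r}+2R(rA).\tag{3}$$
We can now characterize the contexts that satisfy Assumption 1 with vanishing thresholds.

**Corollary 1.** If $\sigma(\{0\})=0$, and in particular if the context is ergodic, then for every $r$ there is a prime shift such that Assumption 1 holds for all $\epsilon$ with $\kappa=C\ln\ln r/(\epsilon r)$. Conversely, if Assumption 1 holds with arbitrarily small $\epsilon$ and $\kappa$, then $\sigma(\{0\})=0$.

*Proof.* Choose $A$ with $R(rA)\le1/r$. Some prime does at least as well as the average in (3), and the first claim follows from (2) and Markov's inequality. For the converse, (2) and $\mathrm{MMD}^2\le2$ give $2\sigma(\{0\})\le\kappa+2\epsilon$. ∎

As in [1, Def. 1], suppose that there are $m$ contexts whose marginals have pairwise squared MMD above $\eta$. We store one trajectory per context and record one from the current context. We sub-sample all of them with the same random prime, and accept a context if its stored sample has squared MMD below $\eta/4$ to the current sample.

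**Corollary 2.** Let $R$ be the largest value of $R(rA)$ among the contexts. The true context, and no other, is accepted except with probability
$$\frac{C(m+1)}{\eta}\Big(\frac{\ln\ln r}{r}+R\Big).$$

*Proof.* The decision is correct if each of the $m+1$ samples has MMD below $\sqrt\eta/4$ to its own marginal. Apply Markov's inequality, (3), and a union bound. ∎

### B. The loss in expectation

The factor $\ln\ln r$ comes from rational frequencies. For $q\ge2$, define
$$G(q)=\frac r{\varphi(q)}\sum_{j\in\mathbb Z_q^*}|D(j/q)|^2,\qquad\psi(u)=\frac{\sin^2(\pi u)}{\pi^2u},$$
and set
$$c^*=2e^\gamma\max_{u>0}\psi(u)=0.82\ldots$$

**Lemma 2.** As $r\to\infty$, $\ \sup_{q\ge2}G(q)\le(c^*+o(1))\ln\ln r$.

*Proof.* A small prime that divides $q$ enlarges $q/\varphi(q)$. One that does not divide $q$ enlarges the sum by at most the same factor. Details are in Appendix B. ∎

**Theorem 2.** $\Lambda(r)=(c^*+o(1))\ln\ln r$. The lower bound holds for periodic contexts and the Gaussian kernel.

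*Proof.* Let $A\to\infty$. By equidistribution, $r\,\mathbb E|D(p\theta)|^2$ tends to $1$ for irrational $\theta$, and to $G(q)$ if $\theta$ has reduced denominator $q\ge2$. Since $\sigma(\{0\})=0$, the upper bound follows from (2), dominated convergence, and Lemma 2.

For the lower bound, let $u^*$ maximize $\psi$. Let $q$ be the least integer above $r/u^*$ that is divisible by all primes up to $\frac14\ln r$. Their product is at most $\sqrt r$. Hence $r/q\to u^*$, and $q/\varphi(q)\ge(e^\gamma+o(1))\ln\ln r$.

With $\nu=1/\ln r$, let $z(n)$ be the vector with the complex coordinates
$$\sqrt{\tfrac{1-\nu}{\varphi(q)}}\;e(bn/q)\quad(b\in\mathbb Z_q^*),\qquad\sqrt{\tfrac{\nu}{\omega(q)}}\;e(n/\ell)\quad(\ell\mid q).$$
It has norm one and mean zero over $n\in\mathbb Z_q$. Take $x(t)=\zeta z(n+t)$, with $n$ uniform and $\zeta>0$. On this orbit, the Gaussian kernel equals $e^{-\zeta^2}(1+\zeta^2\operatorname{Re}\langle z,z'\rangle+O(\zeta^4))$. Thus, as $\zeta\to0$, the ratio defining $\Lambda$ converges to
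$$r\,\mathbb E\Big|\frac1r\sum_{j=1}^rz(n+ja)\Big|^2.$$
The convergence is uniform in $a$, since only $a$ modulo $q$ matters.

If $a$ is coprime to $q$, the limit is at least $(1-\nu)G(q)$. The terms $j=\pm1$ give
$$G(q)\ge\frac{2q}{\varphi(q)}\,\psi(r/q)\ge(c^*+o(1))\ln\ln r.$$
Otherwise, a prime $\ell$ divides both $a$ and $q$, and its coordinate is constant along the sub-sample. The limit is then at least $r\nu/\omega(q)\gtrsim r/\ln^2r$. ∎

**Remark 1.** If $\sigma$ has no atoms at rational points, the proof shows that the expected squared MMD under a random prime shift tends to exactly $2v/r$ as $A\to\infty$.

### C. The optimal threshold

Corollary 1 uses only Markov's inequality, so one might expect a better dependence on $\epsilon$. The next lemma rules this out. It constructs a bounded periodic signal that, under every shift, has a large error on a set of probability $\epsilon$.

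**Lemma 3.** Fix $B\ge1$. Let $r$ be sufficiently large in terms of $B$, and let $(\ln r)^{-B}\le\epsilon\le1/2$. There are $L\le r^2$ and a map $z$ from $\mathbb Z_L$ into the unit ball of a Euclidean space with the following property. For every integer $a$ and independent uniform $n,\bar n\in\mathbb Z_L$, the vector
$$\Delta=\frac1r\sum_{j=1}^r\big(z(n+ja)-z(\bar n+ja)\big)$$
satisfies
$$\mathbb P\Big[|\Delta|^2\ge c_B\frac{\ln\ln r}{\epsilon r}\Big]\ge\epsilon.$$

*Proof.* For each shift, we plant about $1/\epsilon$ harmonics that survive the averaging and peak together. Quadratic phases move the peaks of different shifts apart, which keeps the signal bounded. Details are in Appendix C. ∎

We arrive at the main result.

**Theorem 3.** For every $B\ge1$, all sufficiently large $r$, and $(\ln r)^{-B}\le\epsilon\le1/2$,
$$c_B\,\frac{\ln\ln r}{\epsilon r}\ \le\ \kappa^*(\epsilon,r)\ \le\ C\,\frac{\ln\ln r}{\epsilon r}.$$
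The lower bound holds for the Gaussian kernel and a periodic orbit of a deterministic system of dimension $O(\ln r)$.

*Proof.* The upper bound is Corollary 1. For the lower bound, take $z$ from Lemma 3. Let $T$ be a Johnson–Lindenstrauss map for the $L$ values of $z$ and the at most $L^3$ values of $\Delta$. Define
$$\xi(n)=\Big(\tfrac12Tz(n),\ \sqrt{1-\tfrac14|Tz(n)|^2}\;e(n/L)\Big).$$
These are unit vectors. They are distinct, since the square root is at least $1/\sqrt2$. Thus, $x(t)=\xi(n+t)$ with uniform $n$ is an ergodic periodic orbit of a deterministic map.

On the unit sphere, $k(x,x')=e^{-1}\exp\langle x,x'\rangle$, so $k(x,x')-e^{-1}\langle x,x'\rangle$ is positive semidefinite. Hence, for every $a$,
$$\mathrm{MMD}^2(X^a,\bar X^a)\ge\frac{|T\Delta|^2}{4e}\ge\frac{|\Delta|^2}{8e}.\qquad∎$$

**Remark 2.** The obstruction does not require exact periodicity. If the counter $n+t$ stalls with a small probability at each step, the context becomes a geometrically mixing Markov chain. For a small enough stalling probability, the bound persists for all shifts up to any prescribed size, with an arbitrarily small loss in probability. Mixing therefore helps only if the shift can be long compared with the mixing time.

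### D. Very high confidence

Safety guarantees call for very small error probabilities. In this regime, equal spacing limits every test, whether or not it uses the MMD.

**Theorem 4.** For every $r$, there is a periodic $\{0,1\}$-valued ergodic context with $\mathbb P[x(0)=1]\le1/4$ such that
$$\mathbb P[X^a=(1,\dots,1)]\ge r^{-C\ln\ln r}\quad\text{for every }a.$$
Consequently, after enlarging $C$:

1. Any test that uses $X^a$ to distinguish this context from the constant context $x\equiv1$ errs, in one of the two, with probability at least $r^{-C\ln\ln r}$.
2. $\kappa^*(\epsilon,r)\ge1/6$ for all $\epsilon\le r^{-C\ln\ln r}$.

*Proof.* We use the set from [13, Sec. 5]. Let $q$ be the product of the first $N=\lceil\log_{3/2}(4r)\rceil$ odd primes, so that $q\le r^{C\ln\ln r}$. Define
$$S=\{u^2+ju:\ u\in\mathbb Z_q,\ 1\le j\le r\}.$$
For fixed $j$, completing the square shows that $u^2+ju$ takes $(\ell+1)/2\le2\ell/3$ values modulo each prime $\ell\mid q$. Hence $|S|/q\le r(2/3)^N\le1/4$.

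Let $x(t)=\mathbf 1_S(n+t)$ with $n$ uniform. With probability $1/q$, we have $n=a^2$, and then $X^a$ consists of ones.

Suppose a test answers "constant" on this input with probability $s$. Its two error probabilities are at least $1-s$ and $s/q$, and one of them is at least $1/(2q)$. This proves the first consequence.

By Markov's inequality, at most half of the entries of $\bar X^a$ are ones with probability at least $1/2$. Thus, for the Gaussian kernel, $\mathrm{MMD}^2(X^a,\bar X^a)\ge(2-2e^{-1/2})/4>1/6$ with probability at least $1/(2q)$. ∎

## VI. Evaluation

Our evaluation is analytical. We compare the guarantees with those for independent samples and then state their limits.

### A. Comparison

The table summarizes the worst-case behavior. Its last row concerns two contexts with a fixed small separation and sufficiently long trajectories, and follows from Corollary 2 and Theorem 4.

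| | Independent samples | Ergodic context, best shift |
|---|---|---|
| Expected squared MMD | $2v/r$ | $(c^*+o(1))\ln\ln r\cdot2v/r$ |
| Threshold for $\epsilon\ge(\ln r)^{-B}$ | $O(\ln(1/\epsilon)/r)$ | $\Theta_B(\ln\ln r/(\epsilon r))$ |
| Samples for error $\delta$ | $O(\ln(1/\delta))$ | between $\delta^{-c/\ln\ln(1/\delta)}$ and $O(\delta^{-1}\ln\ln(1/\delta))$ |

The acceptance threshold in [1, Prop. 1] has order $\sqrt{\ln(1/\delta)/r}$ for the squared MMD. For fixed $\delta$ and large $r$, it exceeds $\kappa^*(\delta,r)$. With a suitable shift, it therefore controls false rejections for any ergodic context. By Theorem 4, it cannot do so uniformly over ergodic contexts and all $\delta$.

These losses are caused by equal spacing, and stratified sampling [7] removes them. Draw one time independently and uniformly from each of $r$ consecutive blocks of length $a$. Given the trajectory, the resulting sample has expected squared MMD at most $1/r$ to $W_{ra}$. Changing one time alters the MMD by at most $\sqrt2/r$. By McDiarmid's inequality, the MMD is at most $(1+\sqrt{\ln(1/\epsilon)})/\sqrt r$ with probability at least $1-\epsilon$. Where the sampling times can be randomized, this is the preferable design.

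### B. Limitations

The term $R$ in Corollary 2 tends to zero, but ergodicity gives no rate for it [19]. Choosing the length of an experiment thus still requires knowledge about the system. Further, our lower bounds are worst-case statements in which the context depends on $r$, and in Theorem 3 also on $\epsilon$.

We do not determine $\kappa^*$ between the ranges of Theorems 3 and 4. There is a known obstacle to a much stronger upper bound. Suppose that, at every fixed threshold, the best failure probability decayed faster than all powers of $r$, uniformly over ergodic contexts. The argument for Theorem 4 would then show that, for fixed $\alpha>0$ and large $p$, no set of fewer than $p/2$ residues modulo $p$ contains a progression of length $p^\alpha$ with every difference. This is the conjectural statement (3.5) in [13], which implies the Kakeya conjecture in all dimensions.

## VII. Conclusions

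Every ergodic system has a time shift that makes sub-sampled trajectories comparable through the MMD, and a sufficiently large random prime serves this purpose. The optimal threshold has order $\ln\ln r/(\epsilon r)$ over the range of Theorem 3. The iterated logarithm is unavoidable but small. The factor $1/\epsilon$ is the one that matters for safe learning: guarantees at very high confidence need either quantitative mixing or unequally spaced samples.

## Appendix

### A. Proof of Lemma 1

Let $h(t)=1/(1+r^2\|t\|^2)$. We use three elementary bounds:
$$|D|^2\le2h,\qquad\int_0^1h\le\frac\pi r,\qquad h(t)\le3h(t')\ \text{ if }\|t-t'\|\le1/r.$$

Set $Y=\sqrt{A/r}\ge A^{1/4}$. By Dirichlet's approximation theorem, $\theta=b/q+\beta$ with $\gcd(b,q)=1$, $1\le q\le rY$, and $|\beta|\le1/(qrY)$. The window length $H=qY$ satisfies $H\le A$ and $H|\beta|\le1/r$.

Every prime $p\in(A,2A]$ is coprime to $q$ and satisfies
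$$h(p\theta)\le\frac3H\int_{p-H}^ph(pb/q+\beta u)\,du.$$
We sum over $p$ and apply the Brun–Titchmarsh inequality to each window $(u,u+H]$. This gives
$$\sum_{A<p\le2A}h(p\theta)\le\frac6{\ln Y}\int_0^{2A}\bar h(\beta u)\,du,\qquad\bar h(t)=\frac1{\varphi(q)}\sum_{j\in\mathbb Z_q^*}h(j/q+t).$$
There are $\gtrsim A/\ln A$ such primes. Hence $\mathbb E\,h(p\theta)\lesssim I$, where $I$ is the average of $\bar h(\beta u)$ over $u\in[0,2A]$. We distinguish three cases.

*Case 1: $q\ge r^2$.* By inclusion–exclusion, an arc of length $1/r$ contains $\lesssim\varphi(q)/r$ of the points $j/q+t$. Partition the circle into $r$ such arcs. The suprema of $h$ over these arcs sum to at most $3r\int h\le3\pi$. Therefore,
$$\bar h(t)\lesssim1/r\quad\text{for all }t.\tag{4}$$

*Case 2: $q<r^2$ and $2A|\beta|\ge1/(2q)$.* Extend the sum in $\bar h$ to all $j\in\mathbb Z_q$. The extended sum has period $1/q$, and its integral over one period is at most $\pi/r$. The range of $\beta u$ has length $U=2A|\beta|$ and is covered by $\lceil Uq\rceil\le2Uq$ periods. Thus $I\le2\pi q/(r\varphi(q))$.

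*Case 3: $q<r^2$ and $2A|\beta|<1/(2q)$.* Here $q\ge2$, because $\|\theta\|>1/(4A)$. Represent each unit by $j$ with $1\le|j|\le q/2$. Then $\|j/q+\beta u\|\ge|j|/(2q)$, and so
$$I\le\frac2{\varphi(q)}\sum_{j\ge1}\frac1{1+(rj/2q)^2}\le\frac{2\pi q}{r\varphi(q)}.$$

In the last two cases, $q/\varphi(q)\lesssim\ln\ln r$. ∎

### B. Proof of Lemma 2

For $q\ge r^2$, (4) gives $G(q)\lesssim1$. Let $2\le q<r^2$ and $\tau=r/q$. From $\sin^{-2}x\le1+x^{-2}$ on $(0,\pi/2]$, we obtain
$$G(q)\le\frac1r+\frac{2q}{\varphi(q)}\sum_{j\ge1,\ \gcd(j,q)=1}\frac{\psi(\tau j)}j.\tag{5}$$
We split the sum at $J=\ln r$. At most $2\ln r/\ln J$ primes above $J$ divide $q$, so
$$\prod_{\ell\mid q,\ \ell>J}(1-1/\ell)^{-1}=1+o(1)\tag{6}$$
uniformly in $q$.

The terms with $j\le J$ sum to at most $\max\psi\cdot\prod_{\ell\le J,\ \ell\nmid q}(1-1/\ell)^{-1}$. By (6) and Mertens' theorem, their contribution to (5) is at most
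$$(2+o(1))\max\psi\cdot\prod_{\ell\le J}(1-1/\ell)^{-1}=(c^*+o(1))\ln\ln r.$$

For the remaining terms, let $w=\ln\ln r$ and $\rho=\prod_{\ell\mid q,\ \ell\le w}(1-1/\ell)\ge1/w$. For large $r$ and $x\ge J$, at most $\rho x+2^w\le2\rho x$ integers in $[1,x]$ are coprime to $q$. Thus, the $i$-th such integer above $J$ is at least $i/(2\rho)$. Moreover,
$$\frac{\psi(\tau j)}j\le\frac{2\tau}{1+\tau^2j^2},$$
and the right side decreases in $j$ and has integral $\pi$ over $(0,\infty)$. The terms with $j>J$ therefore sum to at most $2\pi\rho$. By (6) and Mertens' theorem,
$$\frac{\rho q}{\varphi(q)}=\prod_{\ell\mid q,\ \ell>w}(1-1/\ell)^{-1}\lesssim\frac{\ln J}{\ln w}=o(\ln\ln r).\qquad∎$$

### C. Proof of Lemma 3

Throughout, $r$ is sufficiently large in terms of $B$.

*1) Parameters.* Set
$$M=\max\{1,\lfloor1/(100\epsilon)\rfloor\},\qquad y=\frac{\ln r}{16B}.$$
Then $M\ge1/(200\epsilon)$ and $2M\le(\ln r)^B$. Let $\mathcal M$ be the set of integers in $(M,2M]$ with no prime factor above $y$. We have
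$$|\mathcal M|\gtrsim_BM,\qquad\sum_{m\in\mathcal M}\frac1m\le1.$$
For large $M$, the first bound follows from Dickman's theorem, since $y\ge M^{1/(2B)}$. For bounded $M$, all integers in $(M,2M]$ belong to $\mathcal M$.

Let $Q$ be the least common multiple of $\mathcal M$ and all primes up to $y$. Each prime power dividing $Q$ is at most $(\ln r)^B$. The prime number theorem gives $\ln Q\le(1+o(1))By$, so $Q\le r^{1/10}$.

Let $L$ be the least multiple of $Q^2$ with $L\ge24Mr$, and put $L'=L/Q$. Then $L\le25Mr\le r^2$. Since $L$ and $L'$ have the same prime divisors,
$$\varphi(L)=Q\varphi(L')\le L/\ln y.$$
Let $\mathcal B$ be the set of integers in $[1,L')$ that are coprime to $L'$. Its size is $\varphi(L')\ge r^{4/5}$.

*2) The signal.* For $\beta\in\mathcal B$ and phases $\vartheta_\beta$ to be chosen, define on $\mathbb Z_L$
$$g_\beta(n)=\sum_{m\in\mathcal M}\ \sum_{s\in\mathbb Z_{Q/m}}e\Big(m\Big[\frac{(\beta+sL')n}L+\frac{s^2}Q+\vartheta_\beta\Big]\Big).\tag{7}$$
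Each term depends only on $s$ modulo $Q/m$. There are at most $Q$ terms, so $|g_\beta|\le Q$. We can rewrite (7) as
$$g_\beta(n)=\sum_{m\in\mathcal M}e\big(m(\beta n/L+\vartheta_\beta)\big)\,\Gamma_{Q/m}(n),\qquad\Gamma_N(n)=\sum_{s\in\mathbb Z_N}e\Big(\frac{s^2+sn}N\Big).$$
Expanding the square of the Gauss sum gives
$$|\Gamma_N(n)|^2\le N\cdot\#\{i\in\mathbb Z_N:2i=0\}\le2N.$$

Draw the phases independently and uniformly from $[0,1)$. For each $n$, the variables $|g_\beta(n)|^2$ are independent and lie in $[0,Q^2]$. By orthogonality, each has mean at most $\sum_m2Q/m\le2Q$. Hoeffding's inequality gives
$$\mathbb P\Big[\sum_\beta|g_\beta(n)|^2>4Q|\mathcal B|\Big]\le\exp(-8|\mathcal B|/Q^2)<1/L.$$
We can therefore fix the phases such that $\sum_\beta|g_\beta(n)|^2\le4\varphi(L)$ for all $n$.

Let $z(n)$ have the coordinates
$$\frac{g_\beta(n)}{\sqrt{8\varphi(L)}}\quad(\beta\in\mathcal B),\qquad\frac{\mathbf 1[n\equiv i\bmod\ell]}{\sqrt{2\omega(L)}}\quad(\ell\mid L,\ i\in\mathbb Z_\ell).$$
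Then $|z(n)|^2\le\frac12+\frac12=1$.

*3) Shifts that share a factor with $L$.* Suppose a prime $\ell$ divides both $a$ and $L$. The coordinates belonging to $\ell$ are constant along each sub-sample. With probability at least $1/2\ge\epsilon$, we have $n\not\equiv\bar n\pmod\ell$. In that event,
$$|\Delta|^2\ge\frac1{\omega(L)}\gtrsim\frac1{\ln r},$$
which exceeds $\ln\ln r/(\epsilon r)$ for large $r$.

*4) Shifts coprime to $L$.* Write the inverse of $a$ modulo $L$ as $b=\beta+s_0L'$ with $\beta\in\mathcal B$. We only use the coordinate $\beta$. Along $n+ja$, the term $(m,s)$ of (7) has, as a function of $j$, the frequency
$$\frac{m(\beta+sL')a}L\equiv\frac mL+\frac{(s-s_0)a}{Q/m}\pmod1.$$
If $s\not\equiv s_0$ modulo $Q/m$, this frequency has distance at least $m/Q-m/L\ge1/(2Q)$ from the integers, because $a$ is coprime to $Q$. The average of such a term over $j$ has modulus at most $Q/r$. Collecting the terms with $s\equiv s_0$, we obtain
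$$\Big|\frac1r\sum_{j=1}^rg_\beta(n+ja)-\Psi(u)\Big|\le\frac{Q^2}r\le r^{-4/5},\tag{8}$$
where
$$\Psi(u)=\frac1r\sum_{j=1}^r\sum_{m\in\mathcal M}e\big(m(u+j/L)\big),\qquad u=\frac{bn}L+\frac{s_0^2}Q+\vartheta_\beta.$$
The variable $u$ is uniform on a grid of spacing $1/L$ on the circle. Let $\bar u$ be the independent copy obtained from $\bar n$. We claim that
$$\mathbb P\big[|\Psi(u)-\Psi(\bar u)|\ge|\mathcal M|/4\big]\ge\epsilon.\tag{9}$$

First let $\epsilon\le1/100$. With probability at least $1/(12M)-1/L\ge1/(13M)$, we have $\|u\|\le1/(24M)$. Since also $j/L\le1/(24M)$, all phases then satisfy $\|m(u+j/L)\|\le1/6$. Hence $\operatorname{Re}\Psi(u)\ge|\mathcal M|/2$.

On the other hand, $\operatorname{Re}\Psi(\bar u)$ has mean zero and is at least $-|\mathcal M|$. By Markov's inequality, it is at most $|\mathcal M|/4$ with probability at least $1/5$. Both events occur together with probability at least $1/(65M)\ge\epsilon$.

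Now let $\epsilon>1/100$. Then $M=1$, $\mathcal M=\{2\}$, and $\Psi(u)=D(2/L)\,e(2u)$ with $|D(2/L)|\ge1/2$. We have $|e(2u)-e(2\bar u)|\ge1$ with probability at least $2/3-2/L\ge1/2$. This proves (9).

On the event in (9), inequality (8) shows that the two averages of $g_\beta$ differ by at least $|\mathcal M|/5$. Therefore,
$$|\Delta|^2\ge\frac{|\mathcal M|^2}{200\,\varphi(L)}\ge\frac{|\mathcal M|^2\ln y}{5000\,Mr}\gtrsim_B\frac{\ln\ln r}{\epsilon r}.\qquad∎$$
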